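\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\MAX}{\operatorname{MAX}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}

\title{Depth lower bounds for ReLU networks conforming to\\ arbitrary hyperplane arrangements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider ReLU networks that compute
\[
  \MAX_N(x)=\max\{x_1,\ldots,x_N\}
\]
exactly. A network conforms to a hyperplane arrangement if all its neurons are affine on each cell. Grillo, Hertrich and Loho proved that networks conforming to the braid arrangement need $\Omega(\log\log N)$ hidden layers. Without such a condition, two hidden layers are now known to suffice. These results leave open whether the lower bound is special to the braid arrangement, or whether it persists when the neurons may also break along other hyperplanes.

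We prove a lower bound for every arrangement. If a network with $L$ hidden layers computes $\MAX_N$ and conforms to an arrangement with at most $m$ normal directions, then
\[
  N\le \bigl(11\lceil\log_2 m\rceil\bigr)^{5^L/2}.
\]
The width, the real weights and the positions of the hyperplanes are unrestricted. Hence $\Omega(\log\log N)$ hidden layers are needed for every arrangement of quasipolynomial size. Together with a construction, the bound shows that bounded depth can be achieved with $m$ directions if and only if $m\ge 2^{N^{\Omega(1)}}$.
\end{abstract}

\section{Introduction}

Write $t^+=\max\{0,t\}$. In a {\em ReLU network with $L$ hidden layers}, each neuron outputs $g^+$, where its {\em pre-activation} $g$ is an affine function of the inputs and of the outputs of neurons in earlier layers. The network returns an affine function of the inputs and of the outputs of all neurons. Thus we allow biases and skip connections.

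The depth needed to represent continuous piecewise linear functions is governed by $\MAX_N$, since each such function on $\R^{N-1}$ is a signed sum of maxima of $N$ affine functions~\cite{WS05}. A binary tournament computes $\MAX_N$ with $\lceil\log_2N\rceil$ hidden layers~\cite{ABMM18}, and this was conjectured to be optimal~\cite{HBDS23}. Logarithmic depth is indeed necessary for integer weights~\cite{HHL23} and for weights that are fractions in a fixed base~\cite{AHM25}. For real weights the conjecture fails. Two hidden layers were shown to suffice for $N=5$~\cite{BBHSY26}, then for $N\le12$~\cite{RAB26}, and finally for all $N$~\cite{BHRSY26,Zim26}.

The function $\MAX_N$ breaks only along the hyperplanes $x_i=x_j$, which form the {\em braid arrangement}. The neurons of the two-layer constructions break along many other hyperplanes, and these extra breaks cancel in the output. We ask how many such hyperplanes a shallow network must create. The following notion goes back to~\cite{HBDS23}.

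\begin{definition}
Let $\cH$ be a finite set of affine hyperplanes in $\R^N$. Its {\em cells} are the connected components of the complement of their union. A network {\em conforms to $\cH$} if the output of every neuron is affine on every cell. The number of {\em directions} of $\cH$ is the number of its classes of parallel hyperplanes.
\end{definition}

Every network conforms to some arrangement. The least possible number of directions is therefore a parameter of every network, just as its depth is.

Grillo, Hertrich and Loho~\cite{GHL25} proved that a network which conforms to the braid arrangement needs $\Omega(\log\log N)$ hidden layers to compute $\MAX_N$. Their theorem leaves open the possibility that a small enlargement of the arrangement, say by the hyperplanes $x_i+x_j=x_k+x_l$, already permits bounded depth. Our main result rules this out for every enlargement of size $2^{N^{o(1)}}$.

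\begin{theorem}[Depth versus directions]\label{thm:main}
Let $N,m\ge2$. Suppose that a ReLU network with $L$ hidden layers computes $\MAX_N$ on $(0,1)^N$ and conforms to an arrangement with at most $m$ directions. Then
\[
  N\le\bigl(11\lceil\log_2m\rceil\bigr)^{5^L/2}.
\]
\end{theorem}

In the other direction, Proposition~\ref{prop:upper} gives networks with $2t$ hidden layers and $\log m=O(N^{1/t}\log N)$. The two bounds locate the size at which bounded depth becomes possible.

\begin{corollary}\label{cor:threshold}
Let $m=m(N)\ge2$, and consider networks that compute $\MAX_N$ and conform to an arrangement with at most $m$ directions.
\begin{enumerate}[label=(\alph*)]
\item If $\log m\le(\log N)^{O(1)}$, they need $(1-o(1))\log_5\log N$ hidden layers.
\item Such networks of bounded depth exist for all large $N$ if and only if there is an $\varepsilon>0$ with $m\ge2^{N^\varepsilon}$ for all large $N$.
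\end{enumerate}
\end{corollary}

For example, there are at most $(2N+1)^k$ integer vectors of $\ell_1$-norm at most $k$. Allowing all of them as normals does not give bounded depth when $k=N^{o(1)}$.

\subsection{The approach in Grillo et al.~\cite{GHL25}}

A function that is linear on the cells of the braid arrangement is determined by its values at the indicator vectors of subsets of $[N]=\{1,\ldots,N\}$. It can thus be treated as a set function, which has a degree as a multilinear polynomial. The indicator vectors of two nested sets lie in a common closed cell. Consequently, the pre-activation of a conforming neuron cannot have opposite signs on nested sets. This restriction implies that one layer raises the degree at most quadratically, whereas the degree of $\MAX_N$ is $N$.

Both facts depend on the arrangement. If we add just the hyperplane $x_1+x_2=2x_3$, a conforming function is no longer determined by its values at indicator vectors, and a pre-activation may change sign between nested sets.

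\subsection{Our approach}

We define a degree by mixed finite differences on the whole real domain, and proceed in three steps.

\begin{enumerate}
\item We fix half of the variables and pass to a small neighborhood. Every remaining hyperplane then involves at most $\lambda=\lceil\log_2m\rceil$ variables.
\item Suppose that a pre-activation has interactions of top degree on many disjoint sets of variables, all at one negative point. We show that it cannot become positive while these variables are held fixed. Otherwise we repeatedly move and shorten a segment on which its sign changes, each time losing a constant fraction of the hyperplanes crossed. Eventually the sign would change with no hyperplane crossed at all.
\item We deduce that, if a pre-activation of degree $K$ takes both signs, then a small set of variables meets all its interactions of top degree. Induction shows that the output of the neuron has degree at most $120K^5\lambda^2$.
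\end{enumerate}

The second step is the main one. It replaces the order structure of the braid arrangement by a count of hyperplanes. Since the degree does not increase under linear combinations, the width never enters.

\subsection{Comparison of this paper to earlier work}

The plan of following a degree through the layers is that of~\cite{GHL25}. For the braid arrangement itself their recursion is better than ours, and their depth bound is larger by a constant factor. Fixing inputs so that neurons become affine is used in the width lower bounds of~\cite{SRV24,Saf26}. We apply that idea to the hyperplanes of all layers at once. Lowering a degree by fixing a set that meets all top-degree monomials is the Nisan--Smolensky argument from decision tree complexity; see~\cite{BdW02}.

The proof of Theorem~\ref{thm:main} is self-contained. The only outside result that we use is the two-layer network of~\cite{Zim26}, in Section~\ref{sec:upper}.

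\section{A degree for piecewise affine functions}\label{sec:degree}

Let $Q\subseteq\R^n$ be an {\em open box}, that is, a product of open intervals. A {\em slice} of $Q$ is obtained by fixing the values of some variables. We regard it as an open box in the remaining variables. For $U\subseteq[n]$, let $\R^U$ be the space of vectors that vanish outside $U$.

Let $\cH$ be an arrangement. From now on its cells are taken inside $Q$. The {\em sign vector} of a point records, for each hyperplane, whether the point lies on it and, if not, on which side it lies. A {\em face} is the set of all points of $Q$ with a given sign vector. A hyperplane {\em involves} a variable if its normal is nonzero in that coordinate. It involves a set of variables if it involves one of them.

\begin{definition}
For an integer $\lambda\ge1$, the arrangement $\cH$ is {\em $\lambda$-small} if it has at most $2^\lambda$ hyperplanes and each involves at most $\lambda$ variables. A continuous function $g:Q\to\R$ is {\em $\cH$-signed} if, on each cell, it is affine and is either positive, negative or identically zero. A point $x$ is {\em negative} if $g(x)<0$.
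\end{definition}

If $g$ is continuous and both $g$ and $g^+$ are affine on each cell, then $g$ is $\cH$-signed. This applies to every pre-activation of a network that conforms to $\cH$.

\begin{lemma}\label{lem:faces}
Let $g$ be $\cH$-signed.
\begin{enumerate}[label=(\alph*)]
\item The sign of $g$ is constant on each face.
\item If $p$ and $p'$ lie in the same face, then $g(p+w)-g(p)=g(p'+w)-g(p')$ for all small $w$.
\item The restriction of $g$ to a slice is signed for the traces of those hyperplanes that involve a remaining variable. If $\cH$ is $\lambda$-small, so is this arrangement of traces.
\end{enumerate}
\end{lemma}

\begin{proof}
A face is convex, relatively open, and contained in the closure of a cell. So $g$ is affine on it and does not take both signs. If such a function vanishes at one point of the face, it vanishes at all of them. This proves (a).

For small generic $w$, the points $p+w$ and $p'+w$ lie in one cell, whose closure contains $p$ and $p'$. Part (b) follows for such $w$, and then for all small $w$ by continuity. Part (c) holds because each cell of the arrangement of traces lies in a face of $\cH$.
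\end{proof}

For a continuous function $f$ and a parallelotope $B=x+\sum_{i=1}^j[0,1]v_i\subseteq Q$, put
\[
  \Delta(f;B)=\sum_{S\subseteq[j]}(-1)^{j-|S|}f\Bigl(x+\sum_{i\in S}v_i\Bigr).
\]
If we halve all edges of $B$, then $\Delta(f;B)$ is the sum of the values on the $2^j$ pieces. Repeating this gives the following principle.

\begin{quote}
{\em Bisection.} If $\Delta(f;B)\ne0$, then some point of $B$ lies in arbitrarily small parallelotopes $B'\subseteq B$ that have the same edge directions and satisfy $\Delta(f;B')\neq0$.
\end{quote}

\begin{definition}
A {\em $U$-box} is a parallelotope whose edges are positive multiples of the unit vectors $e_i$, $i\in U$. The function $f$ has {\em degree at most $K$} on $Q$ if $\Delta(f;B)=0$ for every $U$-box $B\subseteq Q$ with $|U|=K+1$. The set $U$ is {\em active at $x$} if every neighborhood of $x$ contains a $U$-box $B$ with $\Delta(f;B)\ne0$. We say that $f$ has {\em local degree at most $K$ at $x$} if no set of size $K+1$ is active at $x$. Equivalently, $f$ has degree at most $K$ on some open box around $x$.
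\end{definition}

If $f$ has degree at most $K$, then its differences of all orders greater than $K$ vanish. The functions of degree at most $K$ form a vector space. Affine functions have degree at most $1$, and the functions of degree $0$ are the constants.

\begin{lemma}\label{lem:diff}
Let $f:Q\to\R$ be continuous, and let $|U|=K\ge1$.
\begin{enumerate}[label=(\alph*)]
\item If $f$ has degree at most $K$ on $Q$, then the value of $\Delta(f;B)$ on a $U$-box does not depend on the coordinates of $B$ outside $U$.
\item Let $\Gamma\subseteq Q$ be a connected set on which the variables in $U$ are constant. If $f$ has local degree at most $K$ at all points of $\Gamma$, then $U$ is active at all points of $\Gamma$ or at none.
\item Let $T\subseteq[n]$. If $f$ has degree at most $D$ on every slice that fixes $T$, then $f$ has degree at most $D+|T|$.
\end{enumerate}
\end{lemma}

\begin{proof}
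Changing one coordinate outside $U$ changes $\Delta(f;B)$ by a difference of order $K+1$. This gives (a). By (a), the activity of $U$ is locally constant on $\Gamma$, which gives (b). A set of $D+|T|+1$ variables contains $D+1$ variables outside $T$. A difference in these $D+|T|+1$ variables is therefore a signed sum of differences of order $D+1$ within slices. This gives (c).
\end{proof}

We will use (a) in the following form. If $f$ has local degree at most $|U|$ at $x$ and $U$ is active at $x$, then every neighborhood of the origin in $\R^U$ contains a $U$-box $Y$ with $\Delta(f;x+Y)\ne0$.

\section{Many active sets prevent a change of sign}\label{sec:sign}

For integers $K,\lambda\ge1$, put
\[
  R(K,\lambda)=40K^2\lambda^2 .
\]

\begin{theorem}\label{thm:sign}
Let $\cH$ be $\lambda$-small, and let $g$ be an $\cH$-signed function with local degree at most $K$ at every negative point. Let $r=R(K,\lambda)$, and let $U_1,\ldots,U_r$ be disjoint sets of size $K$, all active at a negative point $x^*$. Then $g\le0$ on the slice through $x^*$ that fixes $U_1\cup\cdots\cup U_r$.
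\end{theorem}

For the rest of this section, suppose to the contrary that $g(q^*)>0$ for a point $q^*$ of this slice. We call the sets $U_a$ {\em blocks} and refer to them by their indices. The vector $d=q^*-x^*$ is nonzero and vanishes on every block. Put $\kappa=K+1$.

We will work with segments parallel to $d$ that start at a negative point. Their other endpoint must be nonnegative for a reason that survives perturbation. Positivity is one such reason. Another is that the degree is too large for the point to be negative.

Accordingly, let $\Sigma_0=\{p\in Q:g(p)>0\}$. For a block $b$, let $E_b=\R d+\R^{U_b}$, a space of dimension $\kappa$. A {\em $b$-prism} is the Minkowski sum of a $U_b$-box and a nondegenerate segment parallel to $d$. Let $\Sigma_b$ be the set of all $p\in Q$ such that every neighborhood of $p$ contains a $b$-prism $B\subseteq p+E_b$ with $\Delta(g;B)\neq0$. By bisection, every $b$-prism with $\Delta(g;B)\ne0$ contains a point of $\Sigma_b$.

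\begin{lemma}\label{lem:sigma}
Let $b$ be a block.
\begin{enumerate}[label=(\alph*)]
\item We have $g\ge0$ on $\Sigma_b$.
\item The set $\Sigma_b$ is a union of faces.
\item Let $q\in\Sigma_b$ and $\varepsilon>0$. For every sufficiently small $y\in\R^n$ there is an $e\in E_b$ with $\|e\|<\varepsilon$ and $q+y+e\in\Sigma_b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Near a negative point, Lemma~\ref{lem:diff}(a) shows that translating a $U_b$-box along $d$ does not change its difference. So all $b$-prisms there have difference zero, which proves (a). Part (b) follows from Lemma~\ref{lem:faces}(b).

For (c), take a $b$-prism $B\subseteq q+E_b$ in the open $\varepsilon$-ball around $q$ with $\Delta(g;B)\ne0$. By continuity, $\Delta(g;B+y)\ne0$ for all small $y$. Hence $B+y$ contains a point of $\Sigma_b$.
\end{proof}

The correction $e$ in (c) is an obstacle, because we want to translate a whole segment by $y$. For $q\in\Sigma_b$, where $b=0$ is allowed, call a block $a$ {\em free at $q$} if $q+y\in\Sigma_b$ for all sufficiently small $y\in\R^{U_a}$. The next lemma makes most blocks free at the cost of a few others.

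\begin{lemma}\label{lem:free}
Let $b\in\{0,\ldots,r\}$ and $q\in\Sigma_b$, and let $\cB$ be a set of blocks with $b\notin\cB$. For every $\varepsilon>0$ there are a set $\cB'\subseteq\cB$ and a vector $w$ with $\|w\|<\varepsilon$ such that
\begin{enumerate}[label=(\alph*)]
\item $|\cB\setminus\cB'|\le2\kappa^2\lambda$, and $w$ vanishes on all blocks in $\cB'$;
\item $q+w\in\Sigma_b$, and fewer than $2\kappa\lambda$ blocks of $\cB'$ fail to be free at $q+w$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $b=0$, every block is free. So let $b\ge1$. For a point $p$, restrict the normals of the hyperplanes through $p$ to $E_b$, as linear functionals, and let $c(p)\le\kappa$ be their rank. A {\em basis at $p$} is a set of $c(p)$ hyperplanes through $p$ whose restricted normals are independent. The number $\beta(p)$ of bases satisfies $1\le\beta(p)\le2^{\kappa\lambda}$.

Suppose that at least $2\kappa\lambda$ blocks of $\cB$ are not free at $q$. The hyperplanes of one basis involve at most $\kappa\lambda$ blocks in total. By averaging, some block $a\in\cB$ that is not free is involved in at most half of the bases at $q$. Choose a very small $y\in\R^{U_a}$ with $q+y\notin\Sigma_b$. Lemma~\ref{lem:sigma}(c) gives a very small $e\in E_b$ with
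\[
  q'=q+y+e\in\Sigma_b.
\]
We take $y$ and $e$ so small that $q$, $q+y$ and $q'$ lie strictly on the same side of every hyperplane that misses $q$.

We claim that every basis at $q$ whose hyperplanes all contain $q'$ involves $a$. Otherwise its normals vanish on $y+e$ and on $y$, and hence on $e$. Since $e\in E_b$, the normals of all hyperplanes through $q$ then vanish on $e$. Thus $q+y$ and $q'$ lie in the same face, contrary to Lemma~\ref{lem:sigma}(b).

It follows that either $c(q')<c(q)$, or $c(q')=c(q)$ and $\beta(q')\le\beta(q)/2$. Replace $q$ by $q'$, remove $a$ from $\cB$, and repeat. The process stops after at most $\kappa(\kappa\lambda+1)\le2\kappa^2\lambda$ steps. Each displacement can be made arbitrarily small, and it vanishes on all blocks that remain.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sign}]
A {\em state} consists of a set $\cB$ of blocks, an index $b\in\{0,\ldots,r\}\setminus\cB$, and points $x,q\in Q$ such that
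\begin{itemize}
\item $g(x)<0$, and all blocks of $\cB$ are active at $x$;
\item $q\in\Sigma_b$, and $q-x$ is a positive multiple of $d$.
\end{itemize}
A hyperplane {\em crosses} a segment if it meets the segment and is not parallel to $d$. The {\em weight} $\nu$ of a state is the number of hyperplanes that cross the closed segment $[x,q]$.

Every state has $\nu\ge1$. Otherwise $[x,q]$ lies in one face, which contradicts Lemma~\ref{lem:faces}(a) because $g(x)<0\le g(q)$. The initial state has $\cB=[r]$, $b=0$, $x=x^*$ and $q=q^*$, and its weight is at most $2^\lambda$.

\medskip\noindent{\em Claim.} If a state has $|\cB|\ge2\kappa^2\lambda+2\kappa\lambda+4\lambda$, then there is a state of at most $3/4$ times its weight that has lost at most $2\kappa^2\lambda+2$ blocks.
\medskip

The claim finishes the proof. Indeed, since $\kappa\ge2$,
\[
  3\lambda(2\kappa^2\lambda+2)+2\kappa\lambda+4\lambda\le10\kappa^2\lambda^2\le r,
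\]
so we can apply it $3\lambda$ times. The final weight is at most $2^\lambda(27/64)^\lambda<1$, a contradiction.

To prove the claim, note two facts about a sufficiently small translation of $[x,q]$. It creates no new crossing hyperplanes. By Lemma~\ref{lem:diff}(b), it also keeps $x$ negative and preserves the activity at $x$ of every block on which the translation vector vanishes.

Apply Lemma~\ref{lem:free}, translate $x$ and $q$ by $w$, and replace $\cB$ by $\cB'$. We obtain a state whose weight $\nu$ has not increased, and in which more than $4\lambda$ blocks of $\cB$ are free at $q$. Fewer than $4\lambda$ blocks are involved in more than $\nu/4$ of the crossing hyperplanes. So we can choose a free block $a\in\cB$ that is involved in at most $\nu/4$ of them.

Let $z\in[x,q]$ be a median of the $\nu$ crossing points, counted with multiplicity. Each of $[x,z)$ and $(z,q]$ is crossed by at most $\nu/2$ hyperplanes. A hyperplane that does not involve $a$ is invariant under translations in $\R^{U_a}$. Hence there is an open ball $V$ around the origin of $\R^{U_a}$ such that, for all $y\in V$:
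\begin{enumerate}[label=(\roman*)]
\item $x+y$ is negative, and all blocks of $\cB\setminus\{a\}$ are active there;
\item $q+y\in\Sigma_b$;
\item each of $[x+y,z+y)$ and $(z+y,q+y]$ is crossed by at most $3\nu/4$ hyperplanes.
\end{enumerate}
The following four cases cover all possibilities.

\medskip\noindent{\em Case 1: $g(z+y)>0$ for some $y\in V$.}
Then $z\ne x$, and some point $q'\in(x+y,z+y)$ lies in $\Sigma_0$. The new state has blocks $\cB\setminus\{a\}$, index $0$ and segment $[x+y,q']$.

\medskip\noindent{\em Case 2: $g(z+y)=0$ for all $y\in V$.}
Again $z\ne x$. Since $a$ is active at $x$, there is a $U_a$-box $Y\subseteq V$ with $\Delta(g;x+Y)\ne0$. On the other hand, $\Delta(g;z+Y)=0$. By continuity, $\Delta(g;z'+Y)\neq\Delta(g;x+Y)$ for some $z'\in(x,z)$. The $a$-prism $[x,z']+Y$ therefore has nonzero difference, and contains a point $q'\in\Sigma_a$. Let $y\in Y$ be such that $q'\in[x+y,z'+y]$. By (i) and Lemma~\ref{lem:sigma}(a), $q'\ne x+y$. The new state has blocks $\cB\setminus\{a\}$, index $a$ and segment $[x+y,q']$.

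\medskip\noindent{\em Case 3: for some $y\in V$, the point $z+y$ is negative and all blocks of $\cB\setminus\{a\}$ are active there.}
By (ii), $z\neq q$. A point $x'\in(z+y,q+y)$ close to $z+y$ is negative, and these blocks remain active at $x'$ by Lemma~\ref{lem:diff}(b). The new state has blocks $\cB\setminus\{a\}$, index $b$ and segment $[x',q+y]$.

\medskip\noindent{\em Case 4: for some $y\in V$, the point $z+y$ is negative and a block $a'\in\cB\setminus\{a\}$ is not active there.}
By (i), $z\ne x$. By Lemma~\ref{lem:diff}(b), the block $a'$ is also inactive at a point $z'\in(x+y,z+y)$ close to $z+y$. It is active at $x+y$. Hence there are $U_{a'}$-boxes $Y'\subseteq\R^{U_{a'}}$, in any neighborhood of the origin, with
\[
  \Delta(g;x+y+Y')\ne0,\qquad \Delta(g;z'+Y')=0.
\]
The $a'$-prism $[x+y,z']+Y'$ contains a point $q'\in\Sigma_{a'}$, say $q'\in[x+y+y',z'+y']$ with $y'\in Y'$. If $Y'$ is close enough to the origin, then $x+y+y'$ is negative and all blocks of $\cB\setminus\{a,a'\}$ are active there. Moreover, every hyperplane that crosses $[x+y+y',z'+y']$ also crosses $[x+y,z']$. The new state has blocks $\cB\setminus\{a,a'\}$, index $a'$ and segment $[x+y+y',q']$.

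\medskip
In each case, (iii) bounds the new weight by $3\nu/4$. This proves the claim.
\end{proof}

\section{A polynomial degree bound for one neuron}\label{sec:neuron}

We first show that a function with a negative point can be made nonpositive by fixing few variables.

\begin{lemma}\label{lem:certificate}
Let $\cH$ be $\lambda$-small, and let $K\ge0$. Let $g$ be an $\cH$-signed function that has a negative point, and whose local degree is at most $K$ at every negative point. Then $g\le0$ on some slice that fixes at most $40K^4\lambda^2$ variables.
\end{lemma}

\begin{proof}
We use induction on $K$. If $K=0$ and $x$ is negative, then the level set of $g$ through $x$ is open and closed in $Q$. So $g$ is a negative constant.

Let $K\ge1$. Choose a negative point $x$ at which the number of pairwise disjoint active sets of size $K$ is as large as possible, and let $U_1,\ldots,U_s$ be such sets. If $s\ge R(K,\lambda)$, then Theorem~\ref{thm:sign} gives the required slice by fixing $40K^3\lambda^2$ variables.

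Otherwise, let $Q'$ be the slice through $x$ that fixes $U_1\cup\cdots\cup U_s$. This fixes at most $40K^3\lambda^2$ variables. Let $\Gamma$ be the connected component of $\{g<0\}\cap Q'$ that contains $x$. By Lemma~\ref{lem:diff}(b), all of $U_1,\ldots,U_s$ are active throughout $\Gamma$. By the maximality of $s$, no set of $K$ remaining variables is active at a point of $\Gamma$. Hence $g|_{Q'}$ has local degree at most $K-1$ on $\Gamma$.

Define $\widetilde g$ on $Q'$ to be $g$ on $\Gamma$ and $|g|$ elsewhere. This function is continuous, since $g$ vanishes on the boundary of $\Gamma$ in $Q'$. Each cell of the arrangement of traces is contained in $\Gamma$ or disjoint from it, so $\widetilde g$ is signed for that arrangement. Its set of negative points is $\Gamma$. By induction, fixing at most $40(K-1)^4\lambda^2$ further variables gives a slice on which $g\le\widetilde g\le0$. Finally, $K^3+(K-1)^4\le K^4$.
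\end{proof}

\begin{theorem}[Degree of one neuron]\label{thm:neuron}
Let $\cH$ be $\lambda$-small, and let $g$ be an $\cH$-signed function of degree at most $K$ on an open box. Then $g^+$ has degree at most $120K^5\lambda^2$.
\end{theorem}

\begin{proof}
We use induction on $K$. If $g$ does not take both signs, then $g^+$ equals $g$ or $0$ and there is nothing to prove. This includes the case $K=0$.

Otherwise, apply Lemma~\ref{lem:certificate} to $g$ and to $-g$. We obtain slices $Q_-$ and $Q_+$ with $g\le0$ on $Q_-$ and $g\ge0$ on $Q_+$. Let $T$ be the set of variables fixed by at least one of them. Then $|T|\le80K^4\lambda^2$.

Call a set $U$ of size $K$ a {\em top set} if $\Delta(g;B)\ne0$ for some $U$-box $B$. By bisection, a top set is active at some point. By Lemma~\ref{lem:diff}(a), there is thus an assignment $p_U$ of its variables such that $U$ is active at every point that agrees with $p_U$.

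Let $r=R(K,\lambda)$, and suppose that there are pairwise disjoint top sets $U_0,U_1,\ldots,U_r$ that avoid $T$. Let $Q'$ be the slice given by the assignments $p_{U_1},\ldots,p_{U_r}$. The variables of $U_0$ are not fixed in the slice $Q'\cap Q_-$. By Lemma~\ref{lem:diff}(a), this slice contains a $U_0$-box with nonzero difference. So $g$ is not identically zero there, and the slice contains a negative point. In the same way, $g$ is positive somewhere on $Q'\cap Q_+$. The sets $U_1,\ldots,U_r$ are active throughout $Q'$, so this contradicts Theorem~\ref{thm:sign}.

A maximal family of disjoint top sets that avoid $T$ therefore has at most $r$ members. Let $T'$ be the union of $T$ and such a family. Then $T'$ meets every top set, and
\[
  |T'|\le80K^4\lambda^2+40K^3\lambda^2\le120K^4\lambda^2.
\]
On every slice that fixes $T'$, the function $g$ has degree at most $K-1$. By Lemma~\ref{lem:faces}(c), induction and Lemma~\ref{lem:diff}(c), the degree of $g^+$ is at most
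\[
  120(K-1)^5\lambda^2+120K^4\lambda^2\le120K^5\lambda^2.\qedhere
\]
\end{proof}

\section{A depth lower bound for $\MAX_N$}\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\cH$ be the arrangement, and put $\lambda=\lceil\log_2m\rceil$ and $n=\lfloor N/2\rfloor$. A uniformly random $n$-element subset of $[N]$ contains a given set $S$ with probability at most $2^{-|S|}$. The normals of $\cH$ have at most $m$ different supports, and $m2^{-\lambda-1}<1$. So there is an $n$-element set $A$ that contains no such support of size greater than $\lambda$.

Choose a point $p$ with $p_i=1/2$ for $i\in A$ and $p_i\in(0,1/4)$ for $i\notin A$. Take the latter coordinates generic, so that $p$ lies on no hyperplane that involves a variable outside $A$. At most $m$ hyperplanes pass through $p$, and each involves at most $\lambda$ variables.

Fix the variables outside $A$ at their values in $p$. Restrict the others to an open box $Q\subseteq(1/4,3/4)^A$ around $(1/2,\ldots,1/2)$ that meets only hyperplanes through $p$. On $Q$, the network computes $\MAX_n$, and every pre-activation is signed for a $\lambda$-small arrangement.

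Put $C=120\lambda^2$, $K_0=1$ and $K_{\ell+1}=CK_\ell^5$. A pre-activation in layer $\ell+1$ is an affine combination of inputs and of outputs from the first $\ell$ layers. Theorem~\ref{thm:neuron} and induction show that all neurons in layer $\ell$ have degree at most $K_\ell$ on $Q$. So the network output has degree at most
\[
  K_L=C^{(5^L-1)/4}.
\]
On the other hand, for small $\varepsilon>0$,
\[
  \Delta\bigl(\MAX_n;[\tfrac12,\tfrac12+\varepsilon]^n\bigr)
  =\varepsilon\sum_{\emptyset\ne S\subseteq A}(-1)^{n-|S|}
  =(-1)^{n-1}\varepsilon\ne0 .
\]
Hence $n\le K_L$. Since $3\le C^{1/4}$ and $C\le(11\lambda)^2$, we conclude that
\[
  N\le3n\le C^{5^L/4}\le(11\lambda)^{5^L/2}.\qedhere
\]
\end{proof}

\begin{remark}[Other order statistics]
The same bound holds for the $j$-th largest input, for every $j$, and in particular for the median. In the proof, place $u=\min\{j-1,N-n\}$ of the fixed coordinates in $(3/4,1)$ instead of $(0,1/4)$. On $Q$, the network then computes the $i$-th largest of $n$ variables, where $i=j-u\in[n]$. The difference above becomes $(-1)^{n-i}\binom{n-1}{i-1}\varepsilon$, which is again nonzero.
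\end{remark}

\section{A bounded-depth construction for $\MAX_N$}\label{sec:upper}

Zimmermann~\cite[Theorem 1]{Zim26} proved that, for every $s\ge3$, the function $\MAX_s$ is computed on $\R^s$ by a ReLU network with two hidden layers of widths $h_1=\binom s2+s+1$ and $h_2=2^{O(s\log s)}$. We compose copies of this network in the usual tournament and count hyperplanes.

\begin{proposition}\label{prop:upper}
For all $N\ge3$ and $t\ge1$, there is a ReLU network with $2t$ hidden layers that computes $\MAX_N$ and conforms to an arrangement of $2^{O(N^{1/t}\log N)}$ hyperplanes.
\end{proposition}

\begin{proof}
Let $s=\max\{3,\lceil N^{1/t}\rceil\}$. The first layer of the network for $\MAX_s$ defines at most $h_1$ hyperplanes, and hence at most $(h_1+1)^s$ cells. Each neuron of the second layer contributes at most one hyperplane per cell. So this network conforms to an arrangement $\cH_s$ in $\R^s$ with
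\[
  |\cH_s|\le h_1+h_2(h_1+1)^s=2^{O(s\log s)}.
\]
Place a copy of it at each internal node of a complete $s$-ary tree of height $t$. Label the leaves by the inputs, using each at least once. The resulting network has $2t$ hidden layers and computes $\MAX_N$.

In each equation of $\cH_s$, substitute coordinates of $x\in\R^N$ for the $s$ variables in all $N^s$ ways. Discard the equations that become constant, and add the braid hyperplanes. On a cell of the resulting arrangement, the $s$ inputs of any copy are fixed coordinates of $x$, and their vector stays in one face of $\cH_s$. All neurons are therefore affine on that cell. The number of hyperplanes is at most $\binom N2+N^s|\cH_s|=2^{O(s\log N)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
Theorem~\ref{thm:main} gives $5^L\ge2\log N/\log(11\lceil\log_2m\rceil)$, which implies (a). It also gives $\lceil\log_2m\rceil\ge N^{2/5^L}/11$, which proves the necessity in (b). For the sufficiency, apply Proposition~\ref{prop:upper} with a fixed $t>1/\varepsilon$.
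\end{proof}

\section{Conclusion}

The need for unbounded depth is not peculiar to the braid arrangement. It holds for every arrangement with $2^{N^{o(1)}}$ directions, and it fails for suitable arrangements with $2^{N^\varepsilon}$ directions, for each $\varepsilon>0$. Although $\MAX_N$ has only $\binom N2$ break hyperplanes, every network of bounded depth that computes it creates $2^{N^{\Omega(1)}}$ others.

The exponent is not determined. For $L=2t$ hidden layers, the least possible value of $\log m$ lies between $\Omega(N^{2/5^L})$ and $O(N^{2/L}\log N)$. Our bound also concerns hyperplanes rather than neurons, and one neuron can have exponentially many break hyperplanes. It therefore does not decide whether $\MAX_N$ has networks of bounded depth and polynomial size. It does show that any such network must contain a single neuron that breaks in $2^{N^{\Omega(1)}}$ different directions.

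\begin{thebibliography}{BHRSY26}

\bibitem[ABMM18]{ABMM18}
R.~Arora, A.~Basu, P.~Mianjy and A.~Mukherjee.
Understanding deep neural networks with rectified linear units.
In {\em ICLR}, 2018.

\bibitem[AHM25]{AHM25}
G.~Averkov, C.~Hojny and M.~Merkert.
On the expressiveness of rational ReLU neural networks with bounded depth.
In {\em ICLR}, 2025.

\bibitem[BBHSY26]{BBHSY26}
E.~Bakaev, F.~Brunck, C.~Hertrich, J.~Stade and A.~Yehudayoff.
Better neural network expressivity: subdividing the simplex.
In {\em STOC}, 2026.

\bibitem[BdW02]{BdW02}
H.~Buhrman and R.~de Wolf.
Complexity measures and decision tree complexity: a survey.
{\em Theoretical Computer Science}, 288(1):21--43, 2002.

\bibitem[BHRSY26]{BHRSY26}
F.~Brunck, C.~Hertrich, K.~Rue{\ss}, J.~Stade and A.~Yehudayoff.
Two ReLU layers is all you need.
arXiv:2610.28587, 2026.

\bibitem[GHL25]{GHL25}
M.~Grillo, C.~Hertrich and G.~Loho.
Depth-bounds for neural networks via the braid arrangement.
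In {\em NeurIPS}, 2025.

\bibitem[HBDS23]{HBDS23}
C.~Hertrich, A.~Basu, M.~Di Summa and M.~Skutella.
Towards lower bounds on the depth of ReLU neural networks.
{\em SIAM Journal on Discrete Mathematics}, 37(2):997--1029, 2023.

\bibitem[HHL23]{HHL23}
C.~Haase, C.~Hertrich and G.~Loho.
Lower bounds on the depth of integral ReLU neural networks via lattice polytopes.
In {\em ICLR}, 2023.

\bibitem[RAB$^+$26]{RAB26}
K.~Rue{\ss}, G.~Averkov, F.~Brunck, M.~Grillo, C.~Hertrich, G.~Loho, J.~Stade, M.~Stargalla, M.~Sun and M.~Winter.
Shallower ReLU network representations via exact linear algebra.
arXiv:2607.21651, 2026.

\bibitem[Saf26]{Saf26}
I.~Safran.
A depth hierarchy for computing the maximum in ReLU networks via extremal graph theory.
arXiv:2601.01417, 2026.

\bibitem[SRV24]{SRV24}
I.~Safran, D.~Reichman and P.~Valiant.
How many neurons does it take to approximate the maximum?
In {\em SODA}, 2024.

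\bibitem[WS05]{WS05}
S.~Wang and X.~Sun.
Generalization of hinging hyperplanes.
{\em IEEE Transactions on Information Theory}, 51(12):4425--4431, 2005.

\bibitem[Zim26]{Zim26}
J.~P.~Zimmermann.
Two hidden layers suffice: the caterpillar net.
arXiv:2610.26795, 2026.

\end{thebibliography}

\end{document}
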